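\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tv}{d_{\rm TV}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]

\title{The optimal number of steps of iterative scaling\\
via decomposable submodels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We determine, up to logarithmic factors, how much iterative
  proportional scaling (IPS) can gain in large tables by adjusting many
  marginals at each step.  Consider a model with two-factor interactions
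  among $n$ variables, whose marginal tables have at most $k$ cells.  We
  fit it to accuracy $\delta$ in $\tilde O(k/\delta^2)$ steps, each of
  which rescales the marginals of one decomposable submodel.  The number
  of variables enters only through logarithms, whereas conventional IPS
  can need order $n/\delta^2$ steps under every ordering of the
  marginals.  The bound is optimal: for large $n$ and an unknown initial
  table, order $k/\delta^2$ rounds are necessary even if each round makes
  polynomially many exact linear measurements of the table.  For
  interactions of three or more factors we show that decomposable
  submodels can require a power of $n$ steps, while recursive submodels
  attain the optimal bound for every hierarchical model.
\end{abstract}

\noindent
{\it Keywords and phrases:} \
decomposable model,
hierarchical model,
iteration complexity,
iterative proportional fitting,
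log-affine model,
recursive model.

\section{Introduction}
\label{sec:intro}

Iterative proportional scaling goes back to Deming and Stephan \cite{ds},
who used it to adjust a given table to prescribed marginals.  Its
convergence was established by Ireland and Kullback \cite{ik} and by
Csisz\'ar \cite{csiszar}.  Darroch and Ratcliff \cite{dr} introduced a
damped version which treats all marginals simultaneously.  Implementations
on junction trees were developed in \cite{jp}, \cite{bm}, \cite{tw}, and
She and Tang \cite{st} studied IPS as a coordinate descent method.  More
recent work bounds the number of iterations needed for a given accuracy.
For two-way tables see Altschuler, Weed and Rigollet \cite{awr}.  For
multiway tables there are bounds by Lin, Ho, Cuturi and Jordan \cite{lhcj}
and Augustino et al.\ \cite{augustino} in the setting of optimal
transport, and by Straszak and Vishnoi \cite{sv} for maximum entropy
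distributions.  These multiway bounds grow polynomially with the number of
variables.

Endo and Takemura \cite{et} proposed to adjust, in a single step, all
marginals of a decomposable submodel.  In their experiments the saving in
the number of steps increased with the dimension of the table.  They left
open whether a gain can be proved and how the submodels should be chosen.
Behind their proposal lies a more basic question: how many steps can be
saved at all by adjusting more marginals, and are decomposable submodels
the right families to adjust?

In this paper we answer this question for tables with many variables.  Let
$n$ be the number of variables, $k$ the largest number of cells of a
prescribed marginal table, and $\delta$ the accuracy.  For every model
with two-factor interactions we show that $\tilde O(k/\delta^2)$ steps via
decomposable submodels suffice (Theorem \ref{thm:upper}).  Here $\tilde O$
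hides logarithmic factors.  For fixed $k$ and $\delta$ the number of steps
is $O((\log n\,\log\log n)^4)$.  This holds even for the model of all
two-factor interactions, which cannot be spanned by fewer than $n/2$
decomposable submodels.  For general hierarchical models the same bound
holds with recursive submodels in place of decomposable ones.

Three lower bounds complement this result.  First, order $k/\delta^2$
rounds are necessary for any method which learns the initial table through
exact linear measurements, polynomially many per round (Theorem
\ref{thm:rounds}).  This includes methods which adjust all marginals at
once, and also the Newton--Raphson method.  Second, a method which adjusts
$b$ marginals per step can need order $n/(b\delta^2)$ steps, even from the
uniform table (Theorem \ref{thm:few}).  Hence for bounded $k$, and up to
logarithmic factors, the worst-case gain is proportional to $b$ until $b$
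reaches the size of a spanning tree, and there is no gain beyond that.
Third, with three-factor interactions every method via decomposable
submodels can need order $\sqrt n$ steps (Theorem \ref{thm:three}).

Several of our tools come from elsewhere.  The outer loop of our algorithm
is a form of the recursive regularization of Allen-Zhu \cite{az}, which
was extended to nonsmooth functions by Davis and Drusvyatskiy \cite{dd}
and to $\ell_p$ norms by Pelleriti et al.\ \cite{pelleriti}.  We use
unsquared penalties as in Ekeland's principle \cite{ekeland}, and the
inner loop is mirror descent \cite{ny}.  We claim no novelty for these two
ideas.  They lead to updates of all marginals at once, and our
contribution is to carry out the whole computation with almost the same
number of forests.  The sampling used for this is related to graph
sparsification (\cite{bk}, \cite{grv}), and its dyadic arrangement is
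borrowed from \cite{dnpr}.  The first lower bound hides a chain of random
objects, as Nemirovski \cite{nem} did for parallel convex optimization.
Related bounds of order $\delta^{-2}$ are due to Klein and Young \cite{ky}
and Kornowski and Shamir \cite{ks}.  Those arguments concern oracles which
return only a maximizer or local information.  They do not apply to exact
marginals, to which every cell contributes.

The paper is arranged as follows.  Section \ref{sec:prelim} fixes the
notation and defines steps and accuracy.  In Section \ref{sec:upper} we
describe the algorithms, prove their correctness and count their steps.
Section \ref{sec:lower} contains the lower bounds.  In Section
\ref{sec:discussions} we discuss the scope of the results.

\section{Preliminaries}
\label{sec:prelim}

In this section we set up the fitting problem and record some elementary
inequalities.  For background on hierarchical models see Lauritzen
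\cite{lauritzen}.

Let $\Delta=\{1,\dots,n\}$ be the set of variables, each with at least two
levels, and let $\cI$ be the set of cells.  For $C\subset\Delta$ we write
$i_C\in\cI_C$ for a marginal cell and $p[C]$ for the marginal of a
distribution $p$.  Let $\cC$ be a generating class whose union is
$\Delta$, and put
\[
 m=|\cC|,\qquad k=\max_{C\in\cC}|\cI_C|,\qquad
 h=\max_{C\in\cC}|C|\le\log_2k .
\]
If $h\le2$ we speak of a {\em two-factor model}.  We denote the
Kullback--Leibler divergence by $I(p:q)$ and the total variation distance
by $\tv(p,q)=\max_A|p(A)-q(A)|$.

We are given a distribution $r$, of which only the marginals $r[C]$,
$C\in\cC$, are used, and a positive initial distribution $q_0$.  A {\em
parameter} is a family $\theta=(\theta_C)_{C\in\cC}$ of functions
$\theta_C:\cI_C\to\R$.  It defines
\[
 \theta(i)=\sum_{C\in\cC}\theta_C(i_C),\qquad
 \psi(\theta)=\log\sum_iq_0(i)e^{\theta(i)},\qquad
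 q_\theta(i)=q_0(i)e^{\theta(i)-\psi(\theta)} .
\]
The distributions $q_\theta$ form the log-affine model through $q_0$.  For
uniform $q_0$ this is the hierarchical model generated by $\cC$.
Maximizing the likelihood amounts to minimizing the convex function
\[
 F(\theta)=I(r:q_\theta)=I(r:q_0)+\psi(\theta)-\sum_ir(i)\theta(i).
\]
We assume that a number $H\ge\max\{1,I(r:q_0)\}$ is known.  For uniform
$q_0$ and $n\ge2$ we can take $H=n\log k$.

For a function $f$ on a finite set let $\osc f=\max f-\min f$.  We use two
seminorms of a parameter,
\[
 \|\theta\|=\sum_{C\in\cC}\osc\theta_C,\qquad
 \osc\theta=\max_i\theta(i)-\min_i\theta(i)\le\|\theta\| .
\]
Adding a constant to a component $\theta_C$ changes neither these
seminorms nor $q_\theta$, and we identify parameters which differ in this
way.

Let $0<\delta\le1$.  We call $q_\theta$ a {\em $\delta$-fit} if
\begin{align}
 &\tv(q_\theta[C],r[C])\le\delta &&\text{for all } C\in\cC,
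 \tag{F1}\label{F1}\\
 &F(\theta)\le F(u)+\delta\|u\|+\delta^2 &&\text{for all parameters } u .
 \tag{F2}\label{F2}
\end{align}
The first condition says that the likelihood equations hold within
$\delta$.  If the maximum likelihood estimate (MLE) exists and equals
$q_u$, the second gives $I(q_u:q_\theta)\le\delta\|u\|+\delta^2$.  We do
not assume that MLE exists.

Let $\cD$ be a family of sets, each contained in a member of $\cC$.  A
{\em step via $\cD$} replaces the current table $q$ by the distribution
proportional to
\begin{equation}
\label{eq:step}
 q(i)\prod_{D\in\cD}\mu_D(i_D),
\end{equation}
where the $\mu_D$ are positive functions.  The family $\cD$ is {\em
decomposable} if its maximal sets have an ordering $D_1,D_2,\dots$ in
which each $D_j\cap(D_1\cup\dots\cup D_{j-1})$, $j\ge 2$, lies in a single
earlier set.  Empty intersections are allowed.  All updates in Section 3
of \cite{et} are steps via decomposable submodels.

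We call $\cD$ {\em recursive} if it can be ordered so that every set
contains a variable belonging to no earlier set.  The name refers to the
recursive models of \cite{wl}, the new variable being the response.  A
recursive family has at most $n$ members, and the maximal sets of a
decomposable family form a recursive family.  Conversely, {\em a recursive
family of sets of size at most two is decomposable}.  Indeed its graph is
a forest, because the last edge of a cycle would bring no new variable.

Our benchmark is the following procedure, stated for positive $r[C]$.

\bigskip\noindent
{\bf Algorithm 0}\qquad (Conventional IPS in greedy order)\\
While (\ref{F1}) fails for some $C$, replace $q$ by $q\times r[C]/q[C]$
for such a $C$.
\bigskip

Each step lowers $F$ by $I(r[C]:q[C])>2\delta^2$.  Hence Algorithm 0 stops
within $H/(2\delta^2)$ steps, which for uniform $q_0$ and bounded $k$ is
of order $n/\delta^2$.

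Since $\psi(\theta')-\psi(\theta)$ lies between the minimum and the
maximum of $\theta'(i)-\theta(i)$, we have
\begin{equation}
\label{eq:lip}
 |F(\theta')-F(\theta)|\le\osc(\theta'-\theta).
\end{equation}
The same observation and the tangent inequality for $\psi$ at $\theta'$
give, for all $\theta,\theta',u$,
\begin{equation}
\label{eq:subgrad}
 \sum_i\bigl(q_{\theta'}(i)-r(i)\bigr)\bigl(u(i)-\theta(i)\bigr)
 \le F(u)-F(\theta)+\osc(\theta'-\theta).
\end{equation}
We also use the inequalities of Pinsker, Hoeffding and McDiarmid (see
\cite{blm}).  In particular, by Hoeffding's lemma
$\log\E e^{sX}\le s\E X+s^2c^2/8$ if $X$ takes values in an interval of
length $c$.

\section{Scaling via randomly chosen submodels}
\label{sec:upper}

In this section we construct a scaling procedure whose number of steps
depends on $n$ and $H$ only through logarithms.  The procedure keeps an
auxiliary parameter, all of whose components change at every iteration.
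The table follows this parameter approximately, by steps via recursive
submodels.

\subsection{Proposed algorithms}
\label{subsec:algorithms}

Fix a failure probability $0<\beta<1$.  Let $\cE$ be the set of pairs
$e=(C,A)$ with $C\in\cC$ and $A\subset\cI_C$, so that
$1\le\log|\cE|\le k+\log m$.  Put
\[
 L=\lceil\log_2(2H/\delta^2)\rceil,\qquad
 \varepsilon=\frac{\delta}{2L},\qquad \eta=\frac{\varepsilon}{28}.
\]
Let $K=2^\kappa$ be the least power of two with $\eta^2K\ge\log|\cE|$, and
let
\[
 B=64h^2\log k+8\log(KL/\beta).
\]

The first algorithm replaces an arbitrary change of the parameter by a few
steps via recursive submodels.

\bigskip\noindent
{\bf Algorithm 1}\qquad The input is a parameter $\xi$ and a tolerance
$\tau>0$.  If $\|\xi\|=0$, output $\tilde\xi=0$.  Otherwise shift each
$\xi_C$ to have minimum zero and put $a_C=\max\xi_C$.
\begin{enumerate}
\item Number the variables so that the weighted degrees
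 $d_v=\sum_{C\ni v}a_C$ satisfy $d_1\ge\dots\ge d_n$.  Assign each
 generator to its last variable.  Let $b_v$ be the sum of $a_C$ over the
 generators assigned to $v$.
\item Define a random parameter $Y$ as follows.  Independently for each
 $v$ with $b_v>0$, select one generator $C$ assigned to $v$, with
 probability $a_C/b_v$, and put $Y_C=b_v\xi_C/a_C$.  All other components
 of $Y$ are zero.
\item Output the average $\tilde\xi$ of
 $J=\lceil B\|\xi\|^2/\tau^2\rceil$ independent copies of $Y$.
\end{enumerate}

\begin{ex}
Let $\cC$ consist of all pairs of variables and let all $a_C$ be equal.
Then each variable $v\ge2$ is joined to a uniformly chosen earlier
variable, and the corresponding component of $\xi$ is multiplied by $v-1$.
Thus $Y$ is supported on a random spanning tree.
\end{ex}

\begin{lemma}
\label{lem:sample}
For any $\theta$, the table $q_{\theta\pm\tilde\xi}$ is obtained from
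$q_\theta$ by at most $1+B\|\xi\|^2/\tau^2$ steps via recursive
subfamilies of $\cC$.  Moreover $\|\tilde\xi\|\le\|\xi\|$, and
\begin{equation}
\label{eq:success}
 \osc(\tilde\xi-\xi)\le\tau
\end{equation}
with probability at least $1-\beta/(KL)$.
\end{lemma}

\begin{proof}
The generators selected for one copy of $Y$ have distinct last variables.
Listed in the order of these variables, they form a recursive family.  So
adding $\pm Y/J$ to the parameter is one step.  Also $\E Y=\xi$ and
$\|Y\|=\sum_vb_v=\|\xi\|$.  It remains to prove (\ref{eq:success}).

For $2^j\le n$ let $X_j(i)$ be the contribution to $\tilde\xi(i)-\xi(i)$
of the generators assigned to variables $v$ with $2^j\le v<2^{j+1}$.  For
fixed $i$ it is a sum of at most $2^jJ$ independent centered terms.  As
$b_v\le d_v$, each term ranges over an interval of length at most
$d_{2^j}/J$.  Therefore
\[
 \log\E e^{sX_j(i)}\le\frac{s^22^jd_{2^j}^2}{8J},\qquad s\in\R .
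\]
Now $X_j(i)$ depends only on the first $2^{j+1}-1$ coordinates of $i$, so
$\max_iX_j(i)$ is a maximum of at most $k^{2^{j+1}}$ random variables.  By
Jensen's inequality,
\[
 \E\max_iX_j(i)\le\inf_{s>0}
 \left(\frac{2^{j+1}\log k}{s}+\frac{s2^jd_{2^j}^2}{8J}\right)
 =2^jd_{2^j}\sqrt{\frac{\log k}{J}},
\]
and the same bound holds for $-X_j$.  Since the degrees decrease,
$\sum_j2^jd_{2^j}\le2\sum_vd_v\le2h\|\xi\|$.  Hence
\[
 \E\osc(\tilde\xi-\xi)\le4h\|\xi\|\sqrt{(\log k)/J}\le\tau/2 .
\]
Replacing one copy of $Y$ changes $\osc(\tilde\xi-\xi)$ by at most
$2\|\xi\|/J$.  By McDiarmid's inequality, (\ref{eq:success}) fails with
probability at most
$\exp(-J\tau^2/(8\|\xi\|^2))\le e^{-B/8}\le\beta/(KL)$.
\end{proof}

The second algorithm approximately minimizes a penalized function
\begin{equation}
\label{eq:G}
 G(u)=F(u)+a\|u-z\|
\end{equation}
over the ball $\|u-z\|\le\rho$.  For $e=(C,A)\in\cE$ let $\chi_e$ be the
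parameter whose $C$-component is the indicator $1_A$ and whose other
components vanish.  For a distribution $\lambda$ on $\cE$ put
\[
 \theta^\lambda=z+\rho\sum_{e\in\cE}\lambda(e)\chi_e .
\]
These parameters fill exactly the ball.  Indeed a function with minimum
zero and maximum $c$ is a nonnegative combination of indicators of its
level sets with total weight $c$, and unused weight can be put on
$A=\emptyset$.

For $1\le t<K$ let $t^-$ be obtained from $t$ by changing its lowest
nonzero binary digit to zero.  With $t^-$ as the parent of $t$, the set
$\{0,\dots,K-1\}$ is a rooted tree of depth $\kappa$.  The vertex $t^-$ is
$t-1$ or an ancestor of $t-1$.  Thus the tour $0,1,\dots,K-1,0$ along the
tree is a depth-first search and passes each edge twice.

\bigskip\noindent
{\bf Algorithm 2}\qquad The input is $z$, $0<a\le1/2$ and $\rho>0$.  The
current table is $q_z$.  Let $\lambda_0$ be uniform on $\cE$, write
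$\theta^{(t)}=\theta^{\lambda_t}$, and put $\tilde\theta^{(0)}=z$.  For
$t=0,\dots,K-1$ do the following.
\begin{enumerate}
\item If $t\ge1$, apply Algorithm 1 to
 $\xi^{(t)}=\theta^{(t)}-\theta^{(t^-)}$ with $\tau=\eta\rho/\kappa$ and
 put $\tilde\theta^{(t)}=\tilde\theta^{(t^-)}+\tilde\xi^{(t)}$.  Bring the
 table to $q_{\tilde\theta^{(t)}}$ along the tree, by undoing the
 increments on the path from $t-1$ up to $t^-$ and then adding
 $\tilde\xi^{(t)}$.
\item For every $C\in\cC$ obtain a distribution $p_C$ within total
 variation distance $\eta$ of the $C$-marginal of the current table.  Let
 $j_C^+$ and $j_C^-$ be marginal cells at which $\theta^{(t)}_C-z_C$ is
 largest and smallest.  Put
 \[
  \ell_t(C,A)=p_C(A)-r[C](A)+a\bigl(1_A(j_C^+)-1_A(j_C^-)\bigr).
 \]
\item Let $\lambda_{t+1}(e)$ be proportional to
 $\lambda_t(e)\exp(-\eta\ell_t(e))$.
\end{enumerate}
Bring the table back to $q_z$ along the tree.  Let
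$\bar\theta=K^{-1}\sum_{t<K}\theta^{(t)}$, apply Algorithm 1 to
$\xi=\bar\theta-z$ with $\tau=\eta\rho$, and output $w=z+\tilde\xi$.
\bigskip

Note that $\theta^{(0)}-z$ has constant components, so that $\theta^{(0)}$
is identified with $z$.  The set $\cE$ need not be enumerated.  Since
$\ell_t(C,A)$ is additive in $A$, the weight $\lambda_t(C,A)$ is
proportional to a product over the elements of $A$, and $\theta^{(t)}$ is
computed in $O(mk)$ operations.

The full procedure halves the radius and raises the penalty from stage to
stage.

\bigskip\noindent
{\bf Algorithm 3}\qquad Put $z=w=0$ and $H_s=2^{-s}H$.  For $s=1,\dots,L$
do the following.
\begin{enumerate}
\item Let $w$ be the output of Algorithm 2 with center $z$,
 $a=s\varepsilon$ and $\rho=4H_s/\varepsilon$.
\item If $\varepsilon\|w-z\|>H_s$, bring the table to $q_w$ and replace
 $z$ by $w$.
\end{enumerate}
Finally bring the table to $q_w$, if it is not already there.

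\begin{theorem}
\label{thm:upper}
For every $\cC$, $r$ and $q_0$, {\rm Algorithm 3} evaluates the marginals
$KL=O((k+\log m)L^3/\delta^2)$ times.  With probability at least $1-\beta$
it produces a $\delta$-fit in at most
\[
 270\,B\kappa^3KL=\tilde O(k/\delta^2)
\]
steps, where $\tilde O$ hides a fixed power of
$\log(mkH/(\delta\beta))$.  Every step is via a recursive submodel.  For a
two-factor model every step is via a decomposable submodel.
\end{theorem}

The proof occupies the next two subsections.  Algorithm 1 is called $KL$
times.  By Lemma \ref{lem:sample}, applied conditionally on the past, all
calls satisfy (\ref{eq:success}) with probability at least $1-\beta$.  We
assume this event for the rest of the proof.

\subsection{Correctness of the proposed algorithms}
\label{subsec:correctness}

We begin with a single run of Algorithm 2.  Since $F\ge0$ and $a>0$, the
function $G$ in (\ref{eq:G}) attains its minimum.  Write
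\[
 \Gamma_t=\bigl(G(\theta^{(t)})-\min G\bigr)/\rho\ge0 .
\]

\begin{lemma}
\label{lem:inner}
Suppose that $G$ has a minimizer $u$ with $\|u-z\|\le\rho$.  Then
\begin{gather}
 \sum_{t<K}\Gamma_t\le6\eta K, \label{eq:regret}\\
 \|\theta^{(t)}-\theta^{(s)}\|^2\le2\rho^2(t-s)(\eta\Gamma_s+5\eta^2),
 \qquad 0\le s<t<K, \label{eq:holder}
\end{gather}
and the output of {\rm Algorithm 2} satisfies $G(w)\le\min G+7\eta\rho$.
\end{lemma}

\begin{proof}
The path from $0$ to $t$ has at most $\kappa$ edges, so
$\osc(\tilde\theta^{(t)}-\theta^{(t)})\le\eta\rho$.  We claim that for
every $\lambda$
\[
 \rho\sum_e\ell_t(e)\bigl(\lambda(e)-\lambda_t(e)\bigr)
 \le G(\theta^\lambda)-G(\theta^{(t)})+3\eta\rho .
\]
With exact marginals, the terms $p_C(A)-r[C](A)$ contribute at most
$F(\theta^\lambda)-F(\theta^{(t)})+\eta\rho$ by (\ref{eq:subgrad}).  The
errors in the $p_C$ add at most $2\eta\rho$.  The linear functional
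$\xi\mapsto\sum_C(\xi_C(j_C^+)-\xi_C(j_C^-))$ is at most $\|\xi\|$, with
equality at $\xi=\theta^{(t)}-z$.  Hence the remaining terms contribute at
most $a\|\theta^\lambda-z\|-a\|\theta^{(t)}-z\|$.  This proves the claim.

Since $|\ell_t|\le2$, Hoeffding's lemma and the claim give
\begin{align}
 I(\lambda:\lambda_{t+1})-I(\lambda:\lambda_t)
 &=\eta\sum_e\lambda(e)\ell_t(e)
   +\log\sum_e\lambda_t(e)\exp(-\eta\ell_t(e))\notag\\
 &\le\frac\eta\rho\bigl(G(\theta^\lambda)-G(\theta^{(t)})\bigr)+5\eta^2 .
 \label{eq:onestep}
\end{align}
Choose $\lambda$ so that $\theta^\lambda$ minimizes $G$ and sum over
$t<K$.  As $I(\lambda:\lambda_0)\le\log|\cE|\le\eta^2K$, we obtain
(\ref{eq:regret}).

Next choose $\lambda=\lambda_s$ and sum (\ref{eq:onestep}) from $s$ to
$t-1$.  This gives
$I(\lambda_s:\lambda_t)\le(t-s)(\eta\Gamma_s+5\eta^2)$.  Since
$\|\theta^{(t)}-\theta^{(s)}\|\le\rho\sum_e|\lambda_t(e)-\lambda_s(e)|$,
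Pinsker's inequality yields (\ref{eq:holder}).

Finally $G(\bar\theta)\le\min G+6\eta\rho$ by convexity, and
$G(w)\le G(\bar\theta)+\eta\rho$ by (\ref{eq:lip}) and Lemma
\ref{lem:sample}.
\end{proof}

\begin{proposition}
\label{prop:correct}
The hypothesis of Lemma \ref{lem:inner} holds at every stage of
{\rm Algorithm 3}, and the final table is a $\delta$-fit.
\end{proposition}

\begin{proof}
We show by induction that after stage $s$ we have
$\varepsilon\|w-z\|\le H_s$ and
\begin{equation}
\label{eq:invariant}
 F(w)+s\varepsilon\|w-z\|\le F(u)+s\varepsilon\|u-z\|+H_s
 \qquad\text{for all }u .
\end{equation}
By the triangle inequality, (\ref{eq:invariant}) implies
\begin{equation}
\label{eq:ekeland}
 F(w)\le F(u)+s\varepsilon\|u-w\|+H_s\qquad\text{for all }u .
\end{equation}
For $s=0$ the assertion follows from $F(0)\le H$ and $F\ge0$.  Let $z,w$
be the values after stage $s-1$ and let $G(u)=F(u)+s\varepsilon\|u-z\|$.
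The induction hypothesis gives
\[
 G(u)\ge G(w)-\varepsilon\|w-z\|-H_{s-1}+\varepsilon\|u-z\|
 \ge G(w)-4H_s+\varepsilon\|u-z\| .
\]
So every minimizer of $G$ lies within $\rho=4H_s/\varepsilon$ of $z$.  As
$7\eta\rho=H_s$, Lemma \ref{lem:inner} gives (\ref{eq:invariant}) for the
new $w$ and the old $z$.  If the center is kept, the induction is
complete.  If it is replaced by $w$, the required inequality is
(\ref{eq:ekeland}).

To prove (\ref{F1}), apply (\ref{eq:ekeland}) with $s=L$ and
$u=w+2\delta\chi_{(C,A)}$.  By Hoeffding's lemma,
\[
 F(u)-F(w)\le2\delta\bigl(q_w[C](A)-r[C](A)\bigr)+\delta^2/2 .
\]
Since $L\varepsilon\|u-w\|\le\delta^2$ and $H_L\le\delta^2/2$, it follows
that $r[C](A)-q_w[C](A)\le\delta$ for all $C$ and $A$.

To prove (\ref{F2}), let $V=\inf_u\{F(u)+\delta\|u\|\}$.  If $z=0$ or
$F(z)\le V$ at the start of a stage, then $\min G\le V$ in that stage.  If
the center is then moved, we have $s\varepsilon\|w-z\|>H_s$, and so
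$F(w)\le G(w)-H_s\le\min G\le V$.  By induction $\min G\le V$ in every
stage.  In the last stage we get $F(w)\le G(w)\le V+H_L$.
\end{proof}

\subsection{Analysis of the number of steps}
\label{subsec:count}

By Lemma \ref{lem:sample} the cost of an increment is proportional to its
squared norm.  Inequality (\ref{eq:holder}) shows that, on average, the
squared distance travelled by $\theta^{(t)}$ grows only linearly with
time.  For this reason every dyadic scale obeys the same bound.

\begin{proposition}
\label{prop:count}
Under the hypothesis of Lemma \ref{lem:inner},
\[
 \sum_{t=1}^{K-1}\|\xi^{(t)}\|^2\le133\,\kappa\rho^2\eta^2K .
\]
\end{proposition}

\begin{proof}
Fix $b\in\{1,2,4,\dots,K/2\}$ and consider the $t$ with $t-t^-=b$.  For
each of them $t^-$ is a multiple of $b$.  If $t^-=0$, then
$\|\xi^{(t)}\|^2\le\rho^2\le\rho^2\eta^2K$.  Otherwise let $s$ minimize
$\Gamma_s$ over the block $P_t=\{t^--b,\dots,t^--1\}$.  Then $t-s\le2b$
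and $t^--s\le b$, so (\ref{eq:holder}) gives
\begin{align*}
 \|\xi^{(t)}\|^2
 &\le2\|\theta^{(t)}-\theta^{(s)}\|^2+2\|\theta^{(t^-)}-\theta^{(s)}\|^2\\
 &\le12\rho^2b(\eta\Gamma_s+5\eta^2)
 \le12\rho^2\sum_{j\in P_t}(\eta\Gamma_j+5\eta^2).
\end{align*}
The blocks $P_t$ are disjoint.  By (\ref{eq:regret}) the total for this
$b$ is at most $(1+12\cdot11)\rho^2\eta^2K$.  There are $\kappa$ values of
$b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In view of Proposition \ref{prop:correct} it remains to count the steps.
In one stage each $\tilde\xi^{(t)}$ is added once and removed once.  The
increment $w-z$ is added at most once, and $\|\bar\theta-z\|\le\rho$.  By
Lemma \ref{lem:sample} and Proposition \ref{prop:count} a stage takes at
most
\[
 2\sum_{t=1}^{K-1}
 \left(1+\frac{B\kappa^2\|\xi^{(t)}\|^2}{\eta^2\rho^2}\right)
 +1+\frac B{\eta^2}
 \le2K+266B\kappa^3K+BK\le270B\kappa^3K
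\]
steps.  They are via recursive families, which are decomposable when
$h\le2$.
\end{proof}

\begin{corollary}
\label{cor:upper}
Let $q_0$ be uniform and let $k$ and $\beta$ be fixed.  With probability
at least $1-\beta$:
\begin{enumerate}
\item[\rm(a)] for fixed $\delta$, a $\delta$-fit is reached in
 $O((\log n\,\log\log n)^4)$ steps of the kind described in Theorem
 \ref{thm:upper};
\item[\rm(b)] for any $b\ge1$, a $\delta$-fit is reached in
 $\tilde O(\lceil n/b\rceil/\delta^2)$ steps, each adjusting at most $b$
 marginals.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $H=n\log k$ and $\log m=O(\log n)$.  In (a) this gives
$L=O(\log n)$, $K=O(\log^3n)$ and $\kappa,B=O(\log\log n)$.  For (b),
split each recursive family into at most $\lceil n/b\rceil$ parts of size
at most $b$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

In this section we show that Theorem \ref{thm:upper} cannot be
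substantially improved by using more marginals, that it fails with
substantially fewer, and that for $h\ge3$ it fails with decomposable
submodels.  Auxiliary notation is independent of that in Section
\ref{sec:upper}.

\subsection{Methods using arbitrarily chosen marginals}
\label{subsec:rounds}

A {\em linear measurement} of the initial table is the exact value of
$\sum_iw(i)q_0(i)$ for a function $w:\cI\to\R$.  Consider a method which
knows $\cC$, $r$ and $H$, and learns about $q_0$ in rounds.  In each round
it makes $Q$ linear measurements, chosen as measurable functions of the
earlier answers and of its own randomness.  At the end it outputs a
parameter.  Its computation is not restricted.

Taking $w(i)=e^{\theta(i)}1_{\{i_C=j\}}$, we see that all $\cC$-marginals
of any $q_\theta$ are obtained in one round with $Q=mk$.  Likewise an
iteration of the Newton--Raphson method takes one round with $Q=(mk)^2$.
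Larger $Q$ allows marginals of higher order and many trial tables in each
round.

\begin{theorem}
\label{thm:rounds}
There is an absolute constant $c$ with the following property.  Let
$\delta\le1/30$, and suppose that $\cC$ contains $\nu$ pairwise disjoint
generators with $k$ cells each, where
\begin{equation}
\label{eq:nu}
 \nu\ge c\,k^2\delta^{-6}\log(kQ/\delta).
\end{equation}
Let $r$ be uniform.  For every method which uses fewer than
\[
 N=\left\lfloor\frac{k}{640\,\delta^2}\right\rfloor
\]
rounds there is a positive $q_0$ with $I(r:q_0)\le2\nu^2\log k$ for which
the output satisfies {\rm(\ref{F2})} with probability at most $1/10$.  If
$\cC$ consists of these $\nu$ generators only, the same holds for
{\rm(\ref{F1})}.
\end{theorem}

The hypothesis is met by all sufficiently large cycle models, grid models
and models of all two-factor interactions with equal numbers of levels,
whenever $Q$ is polynomial in $n$.  For each of these models Theorem
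\ref{thm:upper} is therefore optimal up to logarithmic factors.

Before the proof we describe the initial table and give three lemmas.
Regard each of the $\nu$ generators as one variable with $k$ levels.  Let
$\cY=\{1,\dots,k\}^\nu$, with Hamming distance $d$.  We write
$\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product
and norm on $\R^\cY$.  Put
\[
 \gamma=\nu\log k,\qquad \sigma=e^{-\gamma}=|\cY|^{-1},\qquad
 \Lambda=\frac{\nu\delta}{2(N+1)} .
\]
Let $x_1,\dots,x_N$ be uniform on $\cY$ and let $Z_1,\dots,Z_N$ be
standard normal vectors in $\R^\cY$, all independent.  Define
\[
 \phi_t(y)=\exp\{-\gamma(d(x_t,y)+t\Lambda)\},\qquad
 g_s(y)=\sum_{t=1}^s\phi_t(y)\bigl(1+\sigma Z_t(y)\bigr).
\]
The initial table will be proportional to $g_N$ and constant in any
remaining variables.  It has $N$ peaks of rapidly decreasing height.  We
show that in round $s$ the noise on the $s$-th peak hides all later peaks,
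and that no fit is possible while the last peak is hidden.

Let $\cG$ be the event that $\sigma|Z_t(y)|\le1/2$ for all $t$ and $y$.
By Chebyshev's inequality it fails with probability at most $4N\sigma$.
Note that $k\le N<k/\delta^2-1$, so that (\ref{eq:nu}) gives
$\Lambda^2/\nu\ge(c/4)\log(kQ/\delta)$.  Put
\[
 \beta_0=2N^2Q\,e^{-\Lambda^2/(128\nu)}+5N\sigma .
\]
Since $N^3Q\le(kQ/\delta)^6$, we can fix $c$ so large that $\Lambda\ge5$,
$\nu\delta\ge5$, $\gamma\ge\log(4N)$ and
\begin{equation}
\label{eq:errors}
 N\beta_0+Ne^{-\nu\delta^2/2}+e^{-2\Lambda^2/\nu}\le1/20 .
\end{equation}

The first lemma says that two random peaks look about equally large to
all measurements in a given subspace simultaneously.  Centering at a
barycenter is a known device for concentration of maps into nonpositively
curved spaces \cite{funano}.  Here we combine it with the operator norm,
so that the dimension enters only as a prefactor.

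\begin{lemma}
\label{lem:matrix}
Let $W\subset\R^\cY$ be a fixed subspace, and for $x\in\cY$ define the
quadratic form $M_x(w)=\sum_yw(y)^2e^{-2\gamma d(x,y)}$ on $W$.  There is
a quadratic form $M_*$ on $W$ such that, for uniform $x$,
\[
 e^{-\gamma\Lambda/2}M_*\le M_x\le e^{\gamma\Lambda/2}M_*
\]
with probability at least $1-2(\dim W)e^{-\Lambda^2/(128\nu)}$.
\end{lemma}

\begin{proof}
In a basis of $W$ the $M_x$ are positive definite matrices.  Any finite
family of such matrices has a Riemannian barycenter, that is, a positive
definite $M_*$ for which the matrices
\[
 U_x=\log\bigl(M_*^{-1/2}M_xM_*^{-1/2}\bigr)
\]
sum to zero (\cite{bhatia}, Section 6.3).  If $d(x,x')=1$, then
$M_{x'}\le e^{2\gamma}M_x$ and $M_x\le e^{2\gamma}M_{x'}$.  Since the
logarithm is operator monotone, $\|U_x-U_{x'}\|_{\rm op}\le2\gamma$.

We use the matrix bounded differences inequality (\cite{tropp}, Corollary
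7.5).  If a symmetric $p\times p$ matrix $U$ is a function of $\nu$
independent variables, and changing one variable changes $U$ by at most
$a$ in operator norm, then
$\Pr(\|U-\E U\|_{\rm op}\ge t)\le2p\exp(-t^2/(8\nu a^2))$.  Take
$a=2\gamma$ and $t=\gamma\Lambda/2$.
\end{proof}

\begin{lemma}
\label{lem:mask}
Consider a deterministic procedure which observes finitely many inner
products $\langle v_1,X\rangle,\langle v_2,X\rangle,\dots$, each $v_j$
being chosen from the earlier observations.  Let $\Pi$ be the orthogonal
projection onto the span of the $v_j$.  Let $Z$ be standard normal, $\xi$
a fixed vector and $\zeta>0$.  Then the laws of the observations for $X=Z$
and for $X=Z+\xi$ are within total variation distance
\[
 \zeta/2+\Pr(|\Pi\xi|>\zeta),
\]
where the probability refers to $X=Z$.
\end{lemma}

\begin{proof}
By the Gram--Schmidt process we may assume that the $v_j$ are orthonormal,
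discarding redundant ones.  Given the past, the $j$-th observation is then
normal with variance one.  Its mean is $0$ in the first case and
$\langle v_j,\xi\rangle$ in the second.  Stop the procedure just before
$\sum_j\langle v_j,\xi\rangle^2$ would exceed $\zeta^2$.  By the chain
rule the two laws of the stopped observations have divergence at most
$\zeta^2/2$, hence total variation distance at most $\zeta/2$.  Thus the
probability of any event in the first case exceeds its probability in the
second by at most $\zeta/2$ plus the probability of stopping in the first
case.
\end{proof}

The third lemma says that no mixture of the peaks has nearly uniform
marginals.

\begin{lemma}
\label{lem:disc}
With probability at least $1-Ne^{-\nu\delta^2/2}$ there are sets
$A_1,\dots,A_\nu\subset\{1,\dots,k\}$ such that the function
\[
 S(y)=\sum_{v=1}^\nu\bigl(1_{A_v}(y_v)-|A_v|/k\bigr)
\]
satisfies $S(x_t)\ge3\nu\delta$ for all $t$.
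\end{lemma}

\begin{proof}
Let $A_v$ consist of the levels which occur more than $N/k$ times among
the $v$-th coordinates of $x_1,\dots,x_N$.  For fixed $t$ the $\nu$ terms
of $S(x_t)$ are independent and lie in $[-1,1]$.  By symmetry their mean
does not depend on $t$.  Averaging over $t$ shows that it equals
$k\,\E|X|/(2N)$, where $X$ is a centered binomial variable with parameters
$N$ and $1/k$.  Its variance $V$ satisfies $V\ge N/(2k)\ge1/2$, and
$\E X^4\le3V^2+V\le5V^2$.  By H\"older's inequality
$\E|X|\ge V^{3/2}(\E X^4)^{-1/2}\ge\sqrt{N/(10k)}$.  So the mean is at
least $\sqrt{k/(40N)}\ge4\delta$.  Now apply Hoeffding's inequality for
each $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rounds}]
On $\cG$ the function $g_N$ is positive and
$\max g_N/\min g_N\le3Ne^{\gamma\nu}$.  Hence the corresponding $q_0$
satisfies $I(r:q_0)\le2\nu^2\log k$.  It suffices to show, for
deterministic methods with $N-1$ rounds, that the probability that $\cG$
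holds and the method succeeds is at most $1/20$.  Since
$\Pr(\cG)\ge19/20$, the theorem then follows by averaging over the
randomness of the method and fixing a suitable table.

A linear measurement of $q_0$ is the ratio of a linear measurement of
$g_N$ to $\sum_yg_N(y)$.  Adding one measurement to the first round, we
may assume that the method measures $g_N$, at most $NQ$ times in all.
Extend its rules measurably to all sequences of answers.  For any
$g\in\R^\cY$ let $T_s(g)$ be the answers in the first $s$ rounds when the
method is run on $g$.

\medskip\noindent
{\it The last peak remains hidden.}  Write $R_s=(x_t,Z_t)_{t>s}$.  We
claim that for $0\le s<N$ and $s\le j\le N$ the joint laws satisfy
\begin{equation}
\label{eq:hybrid}
 \tv\bigl((T_s(g_j),R_s),\,(T_s(g_s),R_s)\bigr)\le s\beta_0 .
\end{equation}
This is trivial for $s=0$.  Let $s\ge1$ and condition on all variables
except $Z_s$.  Measuring $g_s$ with $w$ is then equivalent to observing
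$\langle\sigma\phi_sw,Z_s\rangle$.  Measuring $g_j$ instead replaces $Z_s$
by $Z_s+(g_j-g_s)/(\sigma\phi_s)$.  By Lemma \ref{lem:mask} with
$\zeta=2N\sigma$, the left-hand side of (\ref{eq:hybrid}) is at most
$N\sigma$ plus the probability that
\begin{equation}
\label{eq:good}
 |\langle w,g_j-g_s\rangle|\le2N\sigma\,|\sigma\phi_sw|
 \qquad\text{for all }w\in W
\end{equation}
fails.  Here $W$ is the span of the functions used in the first $s$ rounds
of the run on $g_s$.

The space $W$ is determined by $T_{s-1}(g_s)$, so (\ref{eq:good}) is an
event concerning $(T_{s-1}(g_s),R_{s-1})$.  By the induction hypothesis
its probability changes by at most $(s-1)\beta_0$ if $W$ is computed from
$T_{s-1}(g_{s-1})$ instead.  After this change $W$ is independent of
$R_{s-1}$, and Lemma \ref{lem:matrix} applies to each of $x_s,\dots,x_N$.
Outside an event of probability $\beta_0-N\sigma$, the event $\cG$ holds
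and $M_{x_t}\le e^{\gamma\Lambda}M_{x_s}$ for all $t>s$.  As
$|\phi_tw|^2=e^{-2\gamma t\Lambda}M_{x_t}(w)$, we then have
$|\phi_tw|\le\sigma^{\Lambda/2}|\phi_sw|$ for $t>s$ and $w\in W$.  By the
Cauchy--Schwarz inequality,
\[
 |\langle w,g_j-g_s\rangle|
 \le\frac32|\cY|^{1/2}\sum_{t>s}|\phi_tw|
 \le\frac32N\sigma^{(\Lambda-1)/2}|\phi_sw| .
\]
Since $\Lambda\ge5$, this implies (\ref{eq:good}), and (\ref{eq:hybrid})
follows.

Let $\theta$ be the output, and let $f(y)$ be the average of $\theta(i)$
over the variables outside the $\nu$ generators.  By (\ref{eq:hybrid})
with $s=N-1$ and $j=N$, the pair $(f,x_N)$ is within distance $N\beta_0$
of a pair with independent components, the second being uniform.

\medskip\noindent
{\it The hidden peak prevents a fit.}  From now on $\E_r$ and $\E_q$
denote averages over $y\in\cY$.  Define
\[
 \Psi(f)=\log\sum_yg_N(y)e^{f(y)},\qquad
 \Phi(x)=\max_y\{f(y)-\gamma d(x,y)\} .
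\]
We have $\Phi\ge f$, and $\Phi$ changes by at most $\gamma$ when one
coordinate changes, however large $f$ may be.  By McDiarmid's inequality,
$\Phi(x_N)\ge\E_r\Phi-\gamma\Lambda$ except with probability
$N\beta_0+e^{-2\Lambda^2/\nu}$.  Assume this inequality, the event $\cG$
and the conclusion of Lemma \ref{lem:disc}.  By (\ref{eq:errors}) it is
enough to show that the method now fails.

From $g_N\ge\phi_N/2$ and $(N+1)\Lambda=\nu\delta/2$ we get
\begin{equation}
\label{eq:Psi}
 \Psi(f)\ge\Phi(x_N)-\gamma N\Lambda-\log2
 \ge\E_r\Phi-\gamma\nu\delta/2-\log2 .
\end{equation}
Let $d_*(y)=\min_td(x_t,y)$.  Since $S$ changes by at most one with each
coordinate,
\begin{equation}
\label{eq:dstar}
 g_N(y)\le2Ne^{-\gamma d_*(y)},\qquad S(y)+d_*(y)\ge3\nu\delta .
\end{equation}

The function $u=-\gamma S$ is given by a parameter with
$\|u\|\le\gamma\nu$ and $\E_ru=0$.  By (\ref{eq:dstar}),
$\Psi(u)\le\log(2N)+\gamma-3\gamma\nu\delta$.  Jensen's inequality in the
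remaining variables, together with (\ref{eq:Psi}) and $\Phi\ge f$, gives
\[
 F(\theta)-F(u)\ge\Psi(f)-\E_rf-\Psi(u)
 \ge\frac52\gamma\nu\delta-2\gamma>\delta\|u\|+\delta^2 .
\]
So (\ref{F2}) fails.

Finally let $\cC$ consist of the $\nu$ generators, and suppose that
$q=q_\theta$ satisfies (\ref{F1}).  Now $f$ is a sum of functions of
single coordinates.  Hence so is $\Phi$, with each term of oscillation at
most $\gamma$.  Thus $\E_q\Phi\le\E_r\Phi+\gamma\nu\delta$, and similarly
$\E_qS\le\nu\delta$.  The entropy of $q$ is at most $\gamma$, so
\[
 \Psi(f)=\E_q(f+\log g_N-\log q)
 \le\E_r\Phi+\gamma\nu\delta-\gamma\E_qd_*+\log(2N)+\gamma .
\]
Comparison with (\ref{eq:Psi}) gives $\E_qd_*\le3\nu\delta/2+2$.  But
(\ref{eq:dstar}) gives $\E_qd_*\ge2\nu\delta$.  This contradicts
$\nu\delta\ge5$.
\end{proof}

\subsection{Methods adjusting few marginals}
\label{subsec:few}

The remaining two bounds concern maximum likelihood estimation from the
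uniform table.  They hold for every choice of the factors in
(\ref{eq:step}), even if MLE is known in advance.

\begin{theorem}
\label{thm:few}
Let $\delta\le1/30$ and $n\ge\delta^{-4}$.  Consider the model of all
two-factor interactions among $n$ binary variables, with uniform $q_0$.
There is a distribution $r$ for which at least $10^{-5}n/\delta^2$
different marginals have to be adjusted to reach {\rm(\ref{F1})}.
\end{theorem}

In particular conventional IPS needs $10^{-5}n/\delta^2$ steps in any
order, and steps via recursive or decomposable submodels must number at
least $10^{-5}/\delta^2$.  For $b\le n$, Corollary \ref{cor:upper}(b) is
sharp up to logarithmic factors.

\begin{proof}
Code the levels as $\pm1$.  Put $D=\lfloor1/(256\delta^2)\rfloor\ge3$ and
$g=\lfloor n/(2D)\rfloor$, so that $g\ge n/(4D)\ge64\sqrt n$.  Form $D$
left groups and $D$ right groups of $g$ variables each, and join each left
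group to each right group by a perfect matching.  In this way we obtain
\[
 (g!)^{D^2}\ge(g/e)^{gD^2}\ge n^{nD/8}
\]
different $D$-regular bipartite graphs.

By the theorem of Marcus, Spielman and Srivastava \cite{mss}, the edges of
every $D$-regular bipartite graph can be signed so that the signed
adjacency matrix $A$ has operator norm at most $2\sqrt{D-1}$.  Treat
unused variables as isolated vertices.  Then ${\rm Id}+8\delta A$ is
positive definite.  Let $r$ be the law of the signs of a centered normal
vector with this covariance.  Under $r$ the mean of $i_ui_v$ is
$(2/\pi)\arcsin(8\delta A_{uv})$.  It exceeds $5\delta$ in absolute value
on edges and vanishes on other pairs.  If $q$ satisfies (\ref{F1}), then
$|\E_qi_ui_v|>3\delta$ on edges and $|\E_qi_ui_v|\le2\delta$ elsewhere.

Suppose that for each of these graphs (\ref{F1}) can be reached by
adjusting at most $s$ marginals, where $1\le s\le\binom n2$.  We may take
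them to be exactly $s$ pairs, and there are at most $n^{2s}$ choices of
the pairs.  For a fixed choice, $q(i)$ is proportional to a monomial
$P(i)$ of degree $s$ in the $4s$ values of the accumulated factors.  The
graph is determined by the signs of the polynomials
\[
 \Bigl(\sum_ii_ui_vP(i)\Bigr)^2
 -\Bigl(\frac{5\delta}2\sum_iP(i)\Bigr)^2,\qquad u<v,
\]
none of which vanishes at such a $q$.  By Warren's theorem \cite{warren},
$M\ge l$ real polynomials of degree at most $p$ in $l$ variables have at
most $(4epM/l)^l$ sign vectors without zeros.  Adding constant
polynomials, we apply it with $M=4n^2$, $l=4s$ and $p=2s$, and get at most
$(8en^2)^{4s}\le n^{12s}$ graphs.  Therefore $n^{14s}\ge n^{nD/8}$, and
$s\ge nD/112\ge10^{-5}n/\delta^2$.
\end{proof}

\subsection{Models with interactions of higher order}
\label{subsec:three}

\begin{theorem}
\label{thm:three}
Fix $h\ge3$ and $\delta<2^{-h}$.  For infinitely many $n$ there are a
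hierarchical model for $n$ binary variables with generators of size $h$,
and a distribution $r$, such that $\Omega(n^{1-1/(h-1)})$ steps via
decomposable submodels are needed to reach {\rm(\ref{F1})} from the
uniform table.
\end{theorem}

\begin{proof}
Take $\nu$ basic variables.  For every set $A$ of $h-1$ basic variables
add a variable $v_A$ and the generator $C_A=A\cup\{v_A\}$.  Then
$n=\nu+\binom\nu{h-1}$.  Under $r$ let the basic variables be independent
and uniform on $\{\pm1\}$, and let $v_A$ equal the product $\pi(i_A)$ of
the variables in $A$.

Suppose that $C_A$ itself is never adjusted.  It is the only generator
containing $v_A$.  Hence, in the final table $q$, the conditional log odds
of $v_A$ given all other variables is a sum of functions of proper subsets
of $A$.  Such a sum is orthogonal to $\pi$, so it cannot have the strict
sign of $\pi$ everywhere.  Thus for some $i_A$ we have
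$q[C_A](i_A,\pi(i_A))\le q[C_A](i_A,-\pi(i_A))$.  Under $r$ these two
cells have probabilities $2^{1-h}$ and $0$.  It follows that
$\tv(q[C_A],r[C_A])\ge2^{-h}>\delta$.  So every $C_A$ must be adjusted in
some step.

Let $D_1,D_2,\dots$ be the maximal sets of a decomposable submodel,
ordered as in Section \ref{sec:prelim}, and let $D_j=C_A$.  If all of $A$
occurred in earlier sets, then $A\subset D_l$ for some $l<j$.  The only
generator containing $A$ is $C_A$, so $D_l\subset D_j$, contrary to
maximality.  Hence each $C_A$ in the submodel brings a new basic variable,
and one step adjusts at most $\nu$ of them.  At least
$\binom\nu{h-1}/\nu$ steps are therefore needed.
\end{proof}

For the same models, Corollary \ref{cor:upper}(a) gives
$O((\log n\,\log\log n)^4)$ steps via recursive submodels.

\section{Some discussions}
\label{sec:discussions}

For two-factor models the results confirm the idea of Endo and Takemura
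\cite{et}.  One decomposable submodel per step reduces the dependence on
the number of variables from linear to polylogarithmic, and larger
families give no further gain in the worst case beyond logarithmic
factors.  Our way of using the submodels differs from theirs.  They are
drawn at random according to the size of the pending adjustment, and they
need not span the model.  The factors are not ratios of marginals, and a
single step may lower the likelihood.  In particular we make no statement
about the updating formula of \cite{et} itself.

We have counted steps and evaluations of marginals, and not the cost of an
evaluation.  When a small junction tree is available, many steps of
conventional IPS can share one pass through it \cite{tw}.  The bound on
evaluations is of most interest when marginals are expensive, for example
when they are simulated.  Algorithm 2 needs them only to accuracy $\eta$.
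By Hoeffding's inequality, $O(\eta^{-2}\log(|\cE|KL/\beta))$ independent
draws from the current table per evaluation suffice, at the price of
doubling the failure probability.  So the total number of draws is also
polylogarithmic in $n$ for fixed $k$ and $\delta$ and uniform $q_0$.  Our
constants are large, and we have not tested the algorithm numerically.

Some questions remain open.  The upper and lower bounds differ by
logarithmic factors.  The dependence on $k$ in Theorem \ref{thm:rounds} is
proved for an unknown initial table, which is the original setting of
\cite{ds}.  For the uniform initial table we have matched the upper bound
only for binary variables and at most $n$ marginals per step.  Finally,
Theorems \ref{thm:rounds} and \ref{thm:few} require $n$ to exceed a power
of $1/\delta$.  Taking $\delta$ as small as (\ref{eq:nu}) permits shows
that, for bounded $k$, no method can do with fewer than order
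$(n/\log(nQ))^{1/3}$ rounds at all accuracies.  The optimal number of
rounds at still higher accuracy is not determined by our results.

\end{document}
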